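# A schedule-independent $\widetilde\Omega(T^{-3/2})$ lower bound for heavy ball with bounded momentum products and steps up to $\sqrt T/L$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known lower bounds beyond $T^{-2}$ for time-varying heavy ball choose the objective after the schedule, so they do not constrain adaptive or randomized tuning. We reverse these quantifiers. Consider nonnegative steps at most $\sqrt T/L$ and nonnegative momenta whose consecutive products are at most a fixed $K\ge1$; this includes all momenta in $[0,1)$. For each $T$ we construct one convex $L$-smooth function on which every such schedule, started at rest at distance $R$ from the minimizer, has error $\Omega(LR^2/(T^{3/2}\log^{12}T))$ at each of its first $T$ iterates. The bound therefore covers every rule that selects parameters in this range, even with full knowledge of the objective. For every $K>1$, a randomized schedule in the same range has expected error $O(LR^2/T^{3/2})$, so the exponent is then exact. The hard function is built from trees of oscillators, and its dimension is finite but very large. Unrestricted steps and unbounded momentum products are not covered.

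## 1 Main result

For $H,K\ge1$, let $\mathcal A_T(H,K)$ be the set of schedules $(\eta_t,\beta_t)_{0\le t<T}$ with

$$0\le \eta_t\le \frac HL,\qquad \beta_t\ge0,\qquad \prod_{j=s}^{t}\beta_j\le K\quad(0\le s\le t<T).$$

A schedule generates the iterates

$$x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}).$$

**Theorem 1.** *For every $K\ge1$ there is $c_K>0$ with the following property. For all $T\ge2$, $1\le H\le T$ and $L,R>0$, there are a finite dimension $d$, a convex $L$-smooth $f:\mathbb R^d\to\mathbb R$ with minimizer $x_\star$, and a point $x_0$ with $\|x_0-x_\star\|=R$, such that every schedule in $\mathcal A_T(H,K)$ satisfies*

$$\min_{t\le T}f(x_t)-f(x_\star)\ \ge\ \frac{c_KLR^2}{T(\sqrt T+H)\log^{12}T}.\tag{1}$$

**Theorem 2.** *For every $K>1$ there is $c_K'<\infty$ with the following property. For all $T\ge1$ and $L>0$ there is a random schedule in $\mathcal A_T(1,K)$, drawn independently of the objective, such that every convex $L$-smooth $f$ with a minimizer $x_\star$ and every $x_0$ satisfy*

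$$\mathbb E f(x_T)-f(x_\star)\le \frac{c_K'L\|x_0-x_\star\|^2}{T^{3/2}}.$$

A line search, a restart test, a learned controller and a random sampler all end up producing some schedule. Theorem 1 applies whenever that schedule lies in $\mathcal A_T(H,K)$, however many extra oracle calls were used to find it. For $K>1$ and $1\le H\le\sqrt T$, the two theorems give

$$\frac{c_KLR^2}{2T^{3/2}\log^{12}T}\ \le\ \sup_{f,x_0}\ \inf_{\text{schedules}}\ [f(x_T)-f(x_\star)]\ \le\ \inf_{\substack{\text{random}\\ \text{schedules}}}\ \sup_{f,x_0}\ \mathbb E[f(x_T)-f(x_\star)]\ \le\ \frac{c_K'LR^2}{T^{3/2}},$$

where schedules range over $\mathcal A_T(H,K)$ and $\|x_0-x_\star\|\le R$. In this range, perfect tuning to the objective improves on blind randomization by at most logarithmic factors in the worst case.

One objective also serves for all horizons.

**Corollary 3.** *For every $K\ge1$ and $L,R>0$ there are a convex $L$-smooth $f$ on $\ell^2$ and a point with $\|x_0-x_\star\|\le R$ such that every infinite nonnegative schedule with $\eta_t\le\sqrt{t+1}/L$ and consecutive momentum products at most $K$ has $f(x_t)-f(x_\star)\ge c''_KLR^2/(t^{3/2}\log^{14}t)$ for all $t\ge2$, where $c''_K>0$ depends only on $K$.*

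The closest earlier result is the bound $\Omega(LR^2/T^{3/2})$ of [1], which sharpens Ma and Zhang [2]. It allows all nonnegative steps and has no logarithms, but its objective depends on the schedule. The constant-parameter obstruction of [4] has the same order of quantifiers. The order matters: for gradient descent the silver exponent is optimal among predetermined schedules [5], and an adaptive rule beats it [6]. For adaptive or randomized heavy ball, the best earlier lower bound we know is the general $\Omega(T^{-2})$ bound [8].

He and Zhang [3] first obtained the expected rate $T^{-3/2}$, by randomizing the evaluation times. Their schedule is random and has unbounded momenta, so it lies outside both [1] and Theorem 1. Theorem 2 adapts their idea so that the upper and lower bounds hold in one class. We do not know whether (1) is sharp for $K=1$, or whether the exponent $3/2$ persists without the bounds on steps and products.

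The main step is Proposition 9. On a block of $N$ updates that retains momentum, either $\sum\min(L\eta_t,1)^2$ is polylogarithmic or a fixed random objective has large expected error. For bounded steps, Cauchy–Schwarz then bounds the step mass by $\widetilde O(\sqrt N/L)$. Retention blocks and a local square-root bound come from [1, 2], and passing motion to fresh coordinates comes from the chains of [2, 7]. Those chains need the exact time of each transfer. We replace the chain by a tree in which each oscillator excites a new child at many different times, without being slowed by any of them.

From now on $L=R=1$, logarithms are natural, and $\lesssim$ and $O(\cdot)$ hide constants depending only on $K$. In Sections 2–4, $T$ is sufficiently large in terms of $K$ and the schedule lies in $\mathcal A_T(T,K)$.

## 2 Linear responses in a retention block

An interval $W=[t_-,t_+]$ of update indices is a *retention block* if

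$$b_t:=\prod_{j=t_-+1}^{t}\beta_j\ \ge\ \frac1{2K}\qquad(t\in W).$$

Note that $b_t\le K$. Put $a_t=\eta_t/b_t$. On the scalar objective $\lambda y^2/2$, with $p_t=(y_{t+1}-y_t)/b_t$, heavy ball becomes

$$p_t=p_{t-1}-\lambda a_ty_t,\qquad y_{t+1}=y_t+b_tp_t.$$

For $s<t$ in $W$, let $M_{s,t}(\lambda)$ send $(y_s,p_s)$ to $(y_t,p_{t-1})$. Then, for $s<t<u$,

$$M_{s,t}=\begin{pmatrix}A_{s,t}&B_{s,t}\\ C_{s,t}&D_{s,t}\end{pmatrix},\qquad M_{s,s+1}=\begin{pmatrix}1&b_s\\0&1\end{pmatrix},\qquad M_{s,u}=M_{t,u}\begin{pmatrix}1&0\\-\lambda a_t&1\end{pmatrix}M_{s,t}.\tag{2}$$

The entries are polynomials in $\lambda$, and $AD-BC=1$. Set $B_{s,s}=0$. A coordinate at rest at zero that receives a force $F$ at update $s$ follows

$$y_t=a_sF\,B_{s,t}(\lambda)\qquad(s\le t\le t_+).\tag{3}$$

For $|\lambda|\le1$, taking norms in (2) gives $|B_{s,t}(\lambda)|\le T^{2T}$. A bar denotes the value at $\lambda=-1$. All barred entries are nonnegative, and $\bar A,\bar D\ge1$.

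This section shows that, for random $\lambda$, the response (3) either grows rapidly or keeps its successive positions apart. The recursion is that of a Stieltjes string [11]. Averaging its growth by complex analysis is in the spirit of the Herman–Avila–Bochi formula [12].

### 2.1 Sectorial ratios

Let $\omega$ be harmonic measure at $-1$ for the slit disc $\Omega=\{|\lambda|<2\}\setminus[0,2)$. Let $\nu$ be $\omega$ conditioned on $[1/4,1/2]$, so that $\nu\lesssim\omega$. The symbol $\mathcal O$ denotes any function whose $L^1(\omega)$ norm is at most an absolute constant.

Call a rational function $\varphi$ *sectorial* if, for every $\lambda\notin[0,\infty)$, the value $\varphi(\lambda)$ is a nonzero element of the convex cone generated by $1$ and $-\lambda$. In that case $\log(\varphi/\bar\varphi)$ is analytic in $\Omega$, vanishes at $-1$, and has imaginary part bounded by $\pi$. After mapping $\Omega$ to the unit disc, Parseval's identity shows that its real and imaginary parts have equal $L^2(\omega)$ norms. Hence

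$$\log|\varphi|=\log\bar\varphi+\mathcal O\qquad\text{for sectorial }\varphi.\tag{4}$$

Sectorial functions are closed under sums, under $\varphi\mapsto\varphi-\lambda a$ for $a\ge0$, and under $\varphi\mapsto1/(b+1/\varphi)$ for $b>0$. By (2), increasing $t$ applies the last two maps to $D_{s,t}/B_{s,t}$ and $C_{s,t}/A_{s,t}$. Decreasing $s$ applies them to $A_{s,t}/B_{s,t}$. Thus $D/B$ and $A/B$ are sectorial, and so is $C/A$ unless $C\equiv0$. The ratio

$$\frac{B_{s,u}}{B_{s,t}B_{t,u}}=\frac{A_{t,u}}{B_{t,u}}+m_{s,t},\qquad m_{s,t}:=\frac{D_{s,t}}{B_{s,t}}-\lambda a_t,\tag{5}$$

is therefore sectorial as well. By induction, all zeros of $B$, and hence of $A$, lie in $[0,\infty)$.

We also use Jensen's inequality: $\mathbb E_\omega\log|\varphi|\ge\log|\bar\varphi|$ for any rational $\varphi$ with no pole in $\Omega$. Together with Markov's inequality, it gives, for $\bar\varphi>0$ and $0<\theta<1$,

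$$\mathbb E_\omega\log^+|\varphi/\bar\varphi|\lesssim1\quad\Longrightarrow\quad\nu\{|\varphi|<\theta\bar\varphi\}\lesssim\frac1{\log(1/\theta)}.\tag{6}$$

### 2.2 Growth and tame intervals

Define the reference amplitude and the growth of an interval by

$$\alpha_{s,t}=\frac{\bar B_{s,t}}{\sqrt{\bar A_{s,t}\bar D_{s,t}}},\qquad\gamma_{s,t}(\lambda)=\log\frac{|B_{s,t}(\lambda)|}{\alpha_{s,t}},\qquad g(s,t)=\mathbb E_\nu\gamma_{s,t}.$$

**Lemma 4.** *There is an absolute $c_0\ge1$ such that the negative part of $\gamma_{s,t}$ has mean at most $c_0$ under both $\omega$ and $\nu$, and*

$$g(s,u)\ge g(s,t)+g(t,u)+\tfrac12\log J-c_0,\qquad J=\frac{\bar A_{s,u}\bar D_{s,u}}{\bar A_{s,t}\bar D_{s,t}\bar A_{t,u}\bar D_{t,u}}\ge1.\tag{7}$$

*Proof.* By (4), $|AD|=|B|^2|A/B|\,|D/B|=e^{2\gamma+\mathcal O}$. Since $\bar B\bar C\le\bar A\bar D$, also $|BC|=|B|^2|C/A|\,|A/B|\le e^{2\gamma+\mathcal O}$. The inequality $1\le|AD|+|BC|$ now bounds the negative part of $\gamma$.

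Applying (4) to (5) gives $\gamma_{s,u}=\gamma_{s,t}+\gamma_{t,u}+\frac12\log J+\mathcal O$. Finally, $\bar A_{s,u}\ge\bar A_{s,t}\bar A_{t,u}$ and $\bar D_{s,u}\ge\bar D_{s,t}\bar D_{t,u}$, because the matrices in (2) are nonnegative at $\lambda=-1$. $\square$

An interval $V\subset W$ is *tame* if $g(s,t)\le5c_0$ for all $s<t$ in $V$. In a tame interval, $\mathbb E_\nu|\gamma_{s,t}|\le7c_0$.

**Lemma 5.** *If $g(s,u)<N$ for an integer $N\ge1$, then $[s,u]$ is a union of at most $N$ tame intervals.*

*Proof.* Take maximal tame intervals from left to right. If more than $N$ are needed, then $[s,u]$ contains $N$ intervals with disjoint interiors and $g>5c_0$. They leave at most $N+1$ gaps and create at most $2N$ junctions. Lemma 4 gives $g(s,u)\ge5c_0N-c_0(N+1)-2c_0N\ge N$. $\square$

### 2.3 Separation of the iterates

**Lemma 6.** *There is $\theta\in(0,1)$, depending only on $K$, such that for $s\le t<u$ in a tame interval, with $\nu$-probability at least $3/4$,*

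$$\theta\alpha_{s,u}\le|B_{s,u}|\le\frac{\alpha_{s,u}}\theta,\qquad|B_{s,u}-B_{s,t}|\ge\theta\sqrt{\bar D_{s,u}/\bar A_{s,u}}.\tag{8}$$

*Proof.* For small $\theta$, the first assertion fails with probability at most $1/8$ by Markov's inequality.

Put $\varphi=1-B_{s,t}/B_{s,u}$. The sequence $\bar B_{s,t}$ increases in $t$, and $\bar B_{s,u}-\bar B_{s,u-1}=b_{u-1}\bar D_{s,u}$. Therefore

$$\alpha_{s,u}\bar\varphi\ge b_{u-1}\sqrt{\bar D_{s,u}/\bar A_{s,u}}.$$

It suffices to show that $|\varphi|\gtrsim\bar\varphi$ with probability at least $7/8$. This is trivial for $t=s$, so assume $t>s$.

Suppose first that $\bar\varphi\ge1/2$. By (4) and (5), there is a real number $q$ with

$$\log|B_{s,t}/B_{s,u}|=q-\gamma_{t,u}+\mathcal O.$$

If $q$ exceeds a large absolute constant, tameness gives $|B_{s,t}/B_{s,u}|\ge2$ with probability at least $7/8$. On that event $|\varphi|\ge1\ge\bar\varphi$. Otherwise Lemma 4 gives $\mathbb E_\omega\log^+|\varphi/\bar\varphi|\lesssim1$, and (6) applies.

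Now suppose that $\bar\varphi<1/2$. Write $A=A_{t,u}$, $B=B_{t,u}$, $m=m_{s,t}$, and

$$\varrho=B_{s,u}/B_{s,t}-1=(A-1)+Bm.$$

Then $\bar\varphi\le\bar\varrho<1$, so $\bar A<2$. Since $A(0)=1$, we have $A=\prod_i(1-\lambda/r_i)$ with $r_i>0$. For $|\lambda|\le2$ this gives $|A|\le\bar A^2$ and $|A-1|\le\bar A^2-1\le3\bar\varrho$. By (4),

$$|Bm|=\frac{|A|\,|m|}{|A/B|}\le\bar A\,\bar B\bar m\,e^{\mathcal O}\le2\bar\varrho\,e^{\mathcal O}.$$

Thus (6) applies to $\varrho$. The claim follows from $|\varphi|=|\varrho|/|1+\varrho|\ge\frac12\min(|\varrho|,1)$. $\square$

Let $k$ be the smallest odd integer with $k\ge32\log T$. Draw $\lambda_1,\dots,\lambda_k$ independently from $\nu$ and put

$$X_{s,t}=\big(B_{s,t}(\lambda_j)\big)_{j\le k}\in\mathbb R^k.$$

Write $\operatorname{med}X$ for the median of the absolute values of the coordinates of $X$.

**Lemma 7.** *Let $V$ be tame, with $\Lambda_0:=\sum_{t\in V}\min(\eta_t,1)^2\ge10$. There are powers of two $\eta\in[1/(2T),T]$ and $w\in[1/(4K),KT]$, and a set $\mathcal T\subset V$ on which $\eta\le\eta_t\le2\eta$, such that*

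$$\min(|\mathcal T|,\ |\mathcal T|\eta^2)\gtrsim\Lambda_0/\log^2T.$$

*Moreover, for a constant $K_1\ge1$ depending only on $K$, the following hold simultaneously with probability at least $1/2$:*

$$\operatorname{med}X_{s,t}\le K_1w\qquad(s<t,\ \ s,t\in\mathcal T),\tag{9}$$

$$\|X_{s,u}-X_{s,t}\|_\infty\ge\frac1{K_1}\min\Big(1,\frac w{\operatorname{med}X_{s,u}}\Big)\qquad(s\in\mathcal T,\ \ s\le t<u\in V).\tag{10}$$

*Proof.* Let $V=[v,v']$. For $v<t<v'$, put

$$w_t=\bar B_{t,v'}/\bar A_{t,v'},\qquad w_t^-=\bar B_{v,t}/\bar D_{v,t}.$$

The recursion for $A/B$ gives $b_t\le w_t\le KT$.

Extending an interval to the right replaces the first row of $\bar M$ by a nonnegative combination of its rows. Extending it to the left does the same for the second column. Since the determinant is one, for $v<s<u\le v'$,

$$\frac{\bar B_{s,u}}{\bar A_{s,u}}\le w_s\le\frac{\bar D_{s,u}}{\bar C_{s,u}},\qquad\text{and}\qquad\frac{\bar B_{s,u}}{\bar D_{s,u}}\le w_u^-\ \text{ if }u<v'.$$

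In particular $\alpha_{s,u}^2\le w_sw_u^-$ for $u<v'$. If $\bar A\bar D\ge2$, then $\bar D/\bar C\le2\bar B/\bar A$. Otherwise $\bar D/\bar A\ge1/2$. Using $\sqrt{\bar D/\bar A}=(\bar B/\bar A)/\alpha$, we obtain in both cases

$$\sqrt{\bar D_{s,u}/\bar A_{s,u}}\ge\tfrac12\min(1,w_s/\alpha_{s,u}).\tag{11}$$

Call $t>v$ *interior* if $\sum_{t<j<v'}\eta_j\ge1$. For such $t$ we have $\bar A_{t,v'}\ge1+\sum_{t<j<v'}a_jb_j\ge2$. The factor $J$ in (7) for the triple $(v,t,v')$ then satisfies

$$J\ge\frac{\bar C_{t,v'}\bar B_{v,t}}{\bar D_{t,v'}\bar D_{v,t}}\ge\frac{w_t^-}{2w_t}.$$

Tameness and (7) give $J\le e^{16c_0}$. Hence $w_t^-\lesssim w_t$ at interior times.

Times that are not interior contribute at most $4$ to $\Lambda_0$, and times with $\eta_t<1/T$ contribute at most $1$. Sort the remaining times into $O(\log^2T)$ dyadic classes according to $(\eta_t,w_t)$. Let $\mathcal T$ be the class with the largest contribution, and let $\eta,w$ be its lower endpoints. This gives the size bound, and $\alpha_{s,t}\lesssim w$ for $s<t$ in $\mathcal T$.

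By Hoeffding's inequality, with probability at least $1-T^3e^{-k/8}\ge1/2$, every triple satisfies (8) for more than half of the $\lambda_j$. On that event $\theta\alpha_{s,u}\le\operatorname{med}X_{s,u}\le\alpha_{s,u}/\theta$, which gives (9). Combining (8) and (11) gives (10). $\square$

## 3 Static trees of oscillators

Put $\mu=T^{-5}$. Consider a finite rooted tree in which each node $v$ has its own variable $y_v$, of dimension at most $k$, and a diagonal quadratic $q_v$. The root and the leaves are scalar, with $q_v=\mu y_v^2/2$; set $\mu_v=\mu$ for them. Every other node has curvatures in $[1/4,1/2]$ and $\mu_v=1/4$.

Each child $c$ of $v$ is assigned a closed axis-parallel cube $Q_c$ of side $\ell_c$ in the space of $y_v$. We call these the *cubes of $v$*. They have disjoint interiors and do not contain the origin.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$, equals one on $[1/(4k),1-1/(4k)]$, and has $|\chi'|\lesssim k$ and $|\chi''|\lesssim k^2$. Let $\chi_c$ be the product of copies of $\chi$, rescaled to $Q_c$. The corresponding subcube on which $\chi_c=1$ is the *core* of $Q_c$. It has at least half the volume of $Q_c$.

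The *tree function* is

$$f(y)=\sum_vq_v(y_v)-\sum_{v\to c}\kappa_c\ell_c^2\,\chi_c(y_v)\sum_j\tanh(y_{c,j}/\ell_c),\qquad\kappa_c=c_*k^{-4}\min(\mu_v,\mu_c).$$

The initial point has root coordinate one and all other coordinates zero.

The Hessian of an edge term has norm $O(k^4\kappa_c)$. Choose the absolute constant $c_*$ so that this is at most $\min(\mu_v,\mu_c)/4$. At any point, each node belongs to at most two edge terms with nonzero Hessian, one as parent and one as child. Consequently

$$\tfrac\mu2I\preceq\nabla^2f\preceq I.$$

All edge terms vanish near the origin. Thus the origin is the minimizer, and $f(y)\ge\mu\|y\|^2/4$.

Fix a time $t_1<T$. We define nominal trajectories recursively.

- The root's nominal trajectory is heavy ball on its own quadratic.
- A node that has a nominal trajectory is *clean* if that trajectory lies in each of its cubes at no more than one time in $[0,t_1]$.
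- If the nominal trajectory of a clean node lies in the core of $Q_c$ at a time $s\le t_1$, then $c$ is *launched at $s$*. Its nominal trajectory is heavy ball on $q_c$, started at rest at zero, with the additional force $F_c=\kappa_c\ell_c$ in every coordinate at update $s$ only.

**Lemma 8.** *Under heavy ball on $f$, every clean node follows its nominal trajectory through time $t_1$. If $s(c)$ denotes the launch time of $c$, then*

$$f(x_T)\ge\frac\mu{16}\sum_{\text{launched leaves }c}(\eta_{s(c)}F_c)^2.\tag{12}$$

*Proof.* A child stays at zero up to and including the first time its parent enters its cube, because its own cubes avoid the origin.

We now induct on time. If a clean node is in one of its cubes, this is its first visit. The corresponding child is then at zero, and since $\tanh0=0$, that edge exerts no force on the parent. The edges to its other children vanish near the current point. A clean node other than the root feels its own parent only at its launch time, when the force is exactly $F_c$ in each coordinate. This proves the first claim.

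The edge force on a leaf is nonnegative at all times, including those after $t_1$, and it equals $F_c$ at the launch time. Let $\Gamma^\mu_{t,s}$ be the displacement at time $t>s$ produced by a unit velocity increment at update $s$, under curvature $\mu$. Then $1\le\Gamma^0_{t,s}\le KT$ and

$$\Gamma^\mu_{t,s}=\Gamma^0_{t,s}-\mu\sum_{s<r<t}\Gamma^0_{t,r}\,\eta_r\,\Gamma^\mu_{r,s}.$$

Since $\mu K^2T^4\le1/2$, induction gives $1/2\le\Gamma^\mu_{t,s}\le KT$. Each launched leaf therefore ends at a position at least $\eta_{s(c)}F_c/2$. Strong convexity gives (12). $\square$

## 4 A bound on the squared steps in a retention block

**Proposition 9.** *There are $\Lambda=O(\log^{12}T)$ and a probability distribution on tree functions, both depending only on $T$ and $K$, with the following property. If a schedule in $\mathcal A_T(T,K)$ has a retention block $W$ with*

$$\sum_{t\in W}\min(\eta_t,1)^2\ge\Lambda,$$

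*then $\mathbb Ef(x_T)\ge1$.*

*Proof.* We describe two random trees and choose each with probability $1/2$. Neither construction uses the schedule.

Call a time *significant* if $\eta_t\ge T^{-4}$. Let $s$ be the second significant time of $W$ and $u$ the last. The sum over $[s,u]$ is at least $\Lambda-2$. Put $N=\lceil100\log T\rceil$.

**The root.** In both trees the root has one child. Its cube is an interval of length $T^{-10}$ whose center is uniform on $[1/4,5/4]$. The associated force satisfies $T^{-16}\le F_1\le T^{-10}$.

Since $\mu KT^3\le1/2$, the nominal root trajectory $z_t$ is nonincreasing and stays in $[1/2,1]$. Let $r\in[s,u]$ be significant. Then $z_r-z_{r+1}\ge T^{-9}/2$. An earlier significant time of $W$ gives $z_{r-1}-z_r\ge T^{-9}/(4K^2)$. Both gaps exceed $T^{-10}$. Hence, with probability at least $T^{-11}$, the root is clean and launches its child at time $r$.

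**Case 1: $g(s,u)\ge N$.** The first tree is a path with three scalar nodes. The middle node has curvature $\lambda\sim\nu$. Its only cube has center $\pm e^\sigma$ and side $T^{-3}e^\sigma$, with a uniform sign and $\sigma$ uniform on $[0,3T\log T]$.

We have $\alpha_{s,u}^2=(\bar B/\bar A)(\bar B/\bar D)\ge b_sb_{u-1}$, so $\mathbb E_\nu\log|B_{s,u}|\ge99\log T$. Since $\log|B_{s,u}|\le2T\log T$, it follows that $|B_{s,u}|\ge T^{90}$ with probability at least $1/T$. Assume this, and assume the middle node is launched at $s$. By (3), its nominal trajectory has $|y_u|\ge T^{69}$.

Let $r\le u$ be the last time with $|y_r|>(1+1/T)\max_{t<r}|y_t|$. Then $Y:=|y_r|\ge T^{69}/e$. By symmetry, suppose $y_r>0$, so that

$$Y/(2KT)\le p_{r-1}\le4KY.$$

Let $t_1\ge r$ be the next significant time. Inductively, $0<y_t\le5K^2TY$ for $r\le t\le t_1$, and the updates in $[r,t_1)$ reduce $p$ by at most $10K^3Y/T^2\le Y/(4KT)$ in total. The node thus keeps moving outward until $t_1$, and

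$$|y_{t_1}|-\max_{t<t_1}|y_t|\ge\frac Y{8K^2T}>2T^{-3}|y_{t_1}|.$$

With probability at least $T^{-5}$, the core of the random cube contains $y_{t_1}$. The cube then contains no earlier iterate, so the leaf is launched at $t_1$, with force at least $T^{-9}Y$. By (12), $f(x_T)\ge T^{100}$. These events have joint probability at least $T^{-17}$.

**Case 2: $g(s,u)<N$.** By Lemma 5, some tame $V\subset[s,u]$ has $\Lambda_0\ge(\Lambda-2)/N$. Apply Lemma 7, and let $t_1$ be the right endpoint of $V$. Let $s_0$ be the first time of $\mathcal T$. From its later times, form chronologically ordered groups $\mathcal T_1,\dots,\mathcal T_N$ of a common size $n$, with

$$n\eta^2\gtrsim\Lambda/\log^4T.\tag{13}$$

The second tree draws $(\eta,w)$ uniformly from the $O(\log^2T)$ possibilities, and draws $\lambda_1,\dots,\lambda_k$ from $\nu$. Generations $1,\dots,N$ consist of $k$-dimensional nodes with these curvatures. Generation $N+1$ consists of leaves. If $F_i$ is the launching force of generation $i$, put

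$$U_i=4KK_1w\,\eta F_i,\qquad\ell_i=c_1\eta F_i,\qquad c_1=\frac1{9K^3K_1^2}.$$

Note that $\ell_i\le U_i$. For each generation, take a grid of side $\ell_i$ with an independent uniform shift. Every node of generation $i$ gets one child for each grid cube that avoids the origin and is contained in

$$\{y:\ \operatorname{med}y\le2U_i,\ \ \|y\|_\infty\le T^{3T}F_i\}.$$

With $\kappa=c_*k^{-4}/4$, we have $F_{i+1}=\kappa\ell_i$ for $i<N$, and $F_{N+1}=4\mu\kappa\ell_N$.

Condition on three events: the pair $(\eta,w)$ is the one from Lemma 7, the first node is launched at $s_0$, and (9)–(10) hold. Their joint probability is at least $T^{-12}$.

Consider a node of generation $i\le N$ launched at a time $r\in\mathcal T$. Its nominal trajectory is $y_t=a_rF_iX_{r,t}$, where $\eta/K\le a_r\le4K\eta$. Whenever $r<t\le t_1$ and $\operatorname{med}y_t\le2U_i$, we have $\operatorname{med}X_{r,t}\le8K^2K_1w$. Then (10) gives

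$$\|y_t-y_{t'}\|_\infty>\ell_i\qquad(r\le t'<t).\tag{14}$$

So the node is clean.

At each later $t\in\mathcal T$, (9) gives $\operatorname{med}y_t\le U_i$. By (14) with $t'=r$, the grid cube containing $y_t$ avoids the origin. It is therefore one of the node's cubes. With probability at least $1/2$ over the shift, $y_t$ lies in its core and launches a child. Different times launch different children.

Count only children launched by generation $i$ at times in $\mathcal T_i$. Since the shifts are independent, the expected number of launched leaves is at least $(n/2)^N$. By (12), the conditional expected error is at least

$$\frac{\mu\eta^2}{16}\,(4\mu F_1)^2\left(\frac{n\eta^2\kappa^2c_1^2}2\right)^N.$$

We have $\kappa^2\gtrsim\log^{-8}T$. By (13), the last bracket is at least $e$ when $\Lambda$ is a large enough multiple of $\log^{12}T$. The displayed quantity is then at least $T^{50}$.

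In both cases, the expected error under the mixture exceeds one. $\square$

## 5 One objective for all schedules

*Proof of Theorem 1.* First let $T$ be large. Suppose that a schedule in $\mathcal A_T(H,K)$ has no retention block as in Proposition 9. Each block then contains at most $\Lambda$ steps larger than one. Cauchy–Schwarz on the other steps gives

$$\sum_{t\in W}\eta_t\le\sqrt{T\Lambda}+H\Lambda\le\Lambda(\sqrt T+H).$$

Fix $t$. For $s\le t$, put

$$\pi_s=\prod_{j=s+1}^t\beta_j,\qquad\tilde\pi_s=\min_{s\le r\le t}\pi_r.$$

The sequence $\tilde\pi_s$ is nondecreasing, ends at one, and satisfies $\tilde\pi_s\le\pi_s\le K\tilde\pi_s$. Hence each nonempty set $\{s:2^{-i-1}<\tilde\pi_s\le2^{-i}\}$ is a retention block. Summing over $i\ge0$,

$$\sigma_t:=\sum_{s\le t}\eta_s\pi_s\le2K\Lambda(\sqrt T+H).$$

Put $S=2K\Lambda T(\sqrt T+H)$. On the quadratic $z^2/(4S)$ with $z_0=1$, induction gives $0\le z_t-z_{t+1}\le\sigma_t/(2S)$. Thus $z_T\ge1/2$, and the error is at least $1/(16S)$.

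Choose this quadratic with probability $1/2$, and the random tree of Proposition 9 otherwise. Every schedule in $\mathcal A_T(H,K)$ then has expected error at least $1/(32S)$. This is a hard distribution in the sense of Yao [13].

To obtain a single objective, draw independent samples $(f_i,x_0^i)$ for $i\le n$, and set

$$f(x^1,\dots,x^n)=\frac1n\sum_{i=1}^nf_i(\sqrt n\,x^i),\qquad x_0=\frac1{\sqrt n}(x_0^1,\dots,x_0^n).$$

This function is convex and $1$-smooth, its minimizer is zero, and $\|x_0\|=1$. For any schedule the components evolve separately, so the error on $f$ is the average of the errors on the $f_i$.

The set $\mathcal A_T(H,K)$ is compact. All sampled functions are $1$-smooth, have minimum value zero at the origin, and start at distance one. Their errors are therefore uniformly bounded and equicontinuous as functions of the schedule. Apply the law of large numbers on a sufficiently fine finite net. For large $n$, some sample has average error at least $1/(64S)$ for all schedules at once.

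Setting $\eta_r=\beta_r=0$ for $r\ge t$ keeps a schedule in the class and makes $x_T=x_t$. The bound therefore holds at every $t\le T$. The same padding covers the finitely many small $T$, after decreasing $c_K$. Replacing $f(x)$ by $LR^2f(x/R)$ gives general $L$ and $R$. $\square$

*Proof of Corollary 3.* Take the direct sum over $j\ge1$ of the instances with $T=2^j$, $H=2^{j/2}$ and squared radius $R^2/(2j^2)$. For $2^{j-1}<t\le2^j$, apply (1) to component $j$. $\square$

## 6 A matching randomized schedule

We prove Theorem 2, with $x_\star=0$, $f(x_\star)=0$ and $\|x_0\|\le1$. The use of random times is due to [3]. We write heavy ball as a damped Verlet scheme with a modified energy, as in [9], and use a Lyapunov function of the type in [10].

Let $h=cT^{-1/4}$, with $c$ small in terms of $K$. Let $\xi_t$ be independent and uniform on $[h,Kh]$, with mean $\delta$. Put $\tau_t=1+t\delta$ and $\vartheta_t=1-4\delta/\tau_t$. Starting from $p_0=0$, define

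$$x_{t+1}=x_t+\xi_tp_t-\tfrac12\xi_t^2\nabla f(x_t),\qquad p_t'=p_t-\tfrac12\xi_t\big(\nabla f(x_t)+\nabla f(x_{t+1})\big),\qquad p_{t+1}=\vartheta_tp_t'.$$

This is heavy ball with $\beta_0=0$, $\eta_0=\xi_0^2/2$ and, for $t\ge1$,

$$\beta_t=\vartheta_{t-1}\frac{\xi_t}{\xi_{t-1}},\qquad\eta_t=\tfrac12\xi_t(\vartheta_{t-1}\xi_{t-1}+\xi_t).$$

The ratios telescope, so the schedule lies in $\mathcal A_T(1,K)$.

### 6.1 An energy that is nearly conserved in expectation

Let $\mathcal E=f(x)+\|p\|^2/2$. Let $(X(s),P(s))$ solve $X'=P$, $P'=-G$ from $(x,p)$, where $G(s)=\nabla f(X(s))$. This flow conserves $\mathcal E$, the function $G$ is Lipschitz, and $\|P\|,\|G\|,\|G'\|\le\sqrt{2\mathcal E}$.

One undamped step $(x,p)\mapsto(x',p')$ of length $\xi$ satisfies

$$x'-X(\xi)=\int_0^\xi\frac{(\xi-s)^2}2G'\,ds,\qquad p'-P(\xi)=\int_0^\xi\Big(\frac\xi2-s\Big)G'\,ds+O(h^4\sqrt{\mathcal E}).\tag{15}$$

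Expand the energy around $(X(\xi),P(\xi))$. Inside the integrals, use $G(\xi)=G(s)+O(h\sqrt{\mathcal E})$ and $P(\xi)=P(s)-(\xi-s)G(s)+O(h^2\sqrt{\mathcal E})$. This gives

$$\mathcal E(x',p')-\mathcal E=\int_0^\xi\Big\langle\Big(\frac\xi2-s\Big)P+\frac{s(\xi-s)}2G,\ G'\Big\rangle ds+O(h^4\mathcal E).\tag{16}$$

With $q=\mathbb E\xi^3/(12\delta)$, define for $s\ge0$

$$r_1(s)=\mathbb E\big[(\tfrac\xi2-s)\mathbf 1_{s<\xi}\big],\qquad r_2(s)=\mathbb E\big[(\tfrac{s(\xi-s)}2-q)\mathbf 1_{s<\xi}\big].$$

Both are Lipschitz on $[0,\infty)$, have compact support, and have integral zero. Let $m_i$ solve the renewal equation $m_i(s)=r_i(s)+\mathbb E\,m_i(s-\xi)$, with $m_i=0$ on negative arguments. We claim that, for some $c_2=c_2(K)>0$,

$$|m_i(s)|+h|m_i'(s)|\lesssim h^ie^{-c_2s/h}\qquad\text{for almost every }s>0.\tag{17}$$

By scaling, take $h=1$. Put $\phi(z)=\mathbb Ee^{-z\xi}$. The Laplace transform of $m_i-r_i$ is $\hat r_i\phi/(1-\phi)$. Both $\hat r_i$ and $\phi$ are entire and are $O(1/|z|)$ on $\operatorname{Re}z\ge-1$. For small $c_2$, the only zero of $1-\phi$ on $\operatorname{Re}z\ge-c_2$ is the simple zero at the origin, where $\hat r_i$ also vanishes. Inversion along $\operatorname{Re}z=-c_2$ bounds $m_i$. The identity

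$$m_i'(s)=r_i'(s)+\frac{m_i(s-1)-m_i(s-K)}{K-1}$$

then bounds the derivative, which proves (17).

Define

$$\Psi(x,p)=\int_0^\infty\langle m_1P+m_2G,\ G'\rangle\,ds,\qquad\widetilde{\mathcal E}=\mathcal E-\frac q2\|\nabla f(x)\|^2+\Psi.$$

By (17), $\widetilde{\mathcal E}=(1+O(h^2))\mathcal E$. For two initial states with energies $O(\mathcal E)$, differing by $(\Delta x,\Delta p)$, we have

$$|\Delta\Psi|\lesssim h\sqrt{\mathcal E}\,(\|\Delta x\|+h\|\Delta p\|).\tag{18}$$

Indeed, $\|\Delta G\|\le\|\Delta X\|$, and comparison with $y''=y$ gives

$$\|\Delta X(s)\|+h\|\Delta P(s)\|\lesssim(1+s/h)e^s(\|\Delta x\|+h\|\Delta p\|).$$

Bound $\int m_1\langle\Delta P,G'\rangle$ directly. Integrate $\int m_1\langle P,\Delta G'\rangle$ and $\frac12\int m_2\,(\Delta\|G\|^2)'$ by parts. Then (17) gives (18).

The renewal equation says that

$$\Psi(x,p)-\mathbb E\Psi(X(\xi),P(\xi))=\int_0^\infty\langle r_1P+r_2G,\ G'\rangle\,ds.$$

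The mean of the integral in (16) equals this quantity plus $\frac q2\mathbb E(\|G(\xi)\|^2-\|G(0)\|^2)$. By (15) and (18), replacing the exact flow by $(x',p')$ in these correction terms costs $O(h^4\mathcal E)$. Therefore

$$\mathbb E\,\widetilde{\mathcal E}(x',p')=\widetilde{\mathcal E}(x,p)+O(h^4\mathcal E).\tag{19}$$

### 6.2 The Lyapunov function

Put

$$\mathcal V_t=\tau_t^2\,\widetilde{\mathcal E}(x_t,p_t)+2\tau_t\langle p_t,x_t\rangle+3\|x_t\|^2.$$

The form $a^2/2+2ab+3b^2$ is positive definite. For small $h$, $\mathcal V_t$ is therefore comparable to $\tau_t^2\mathcal E+\|x_t\|^2$.

Condition on the current state and drop its index. By (18) and (19),

$$\mathbb E\,\widetilde{\mathcal E}(x',\vartheta p')=\widetilde{\mathcal E}-\frac{4\delta}\tau\|p\|^2+O\big((h^4+h^2/\tau)\mathcal E\big).$$

The undamped step satisfies the exact identity

$$\langle p',x'\rangle-\langle p,x\rangle=\xi\big\|p-\tfrac\xi2\nabla f(x)\big\|^2-\tfrac\xi2\big(\langle\nabla f(x),x\rangle+\langle\nabla f(x'),x'\rangle\big).$$

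Convexity gives $\langle\nabla f(y),y\rangle\ge f(y)\ge0$ for every $y$, and $f(x')=f(x)+O(h\mathcal E)$. Hence

$$\mathbb E\langle\vartheta p',x'\rangle\le\vartheta\langle p,x\rangle+\delta(\|p\|^2-f(x))+O(h^2\mathcal E),$$

$$\mathbb E\|x'\|^2\le\|x\|^2+2\delta\langle p,x\rangle+O(h^2\mathcal E).$$

Add the three estimates with weights $(\tau+\delta)^2$, $2(\tau+\delta)$ and $3$. To first order in $\delta$, the terms in $f(x)$ and $\langle p,x\rangle$ cancel, and what remains is $-\tau\delta\|p\|^2$. Thus

$$\mathbb E\mathcal V_{t+1}\le\big(1+O(h^4+h^2/\tau_t)\big)\,\mathbb E\mathcal V_t.$$

The errors sum to $O(Th^4+h\log(1+T))=O(1)$, and $\mathcal V_0\lesssim1$. Consequently

$$\mathbb Ef(x_T)\lesssim\tau_T^{-2}\le(Th)^{-2}\lesssim T^{-3/2}.$$

Rescaling gives Theorem 2. $\square$
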